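\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\BD}{\mathbb{BD}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cX}{\mathscr{X}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dTV}{\mathrm{d}_{\mathrm{TV}}}

\begin{document}
\title{A short proof of the quantitative McDiarmid inequality for
geometrically ergodic Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the bounded difference inequality of Havet, Lerasle,
Moulines and Vernet \cite{HLMV}, under the same assumptions and with a better
constant. A slightly strengthened bound on the Laplace transform is proved by
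induction on the number of variables, using only the first excursion of the
chain.
\end{abstract}

\noindent
{\small {\bf Keywords:} Bounded differences; Markov chains; Geometric
ergodicity; Return times.}

\noindent
{\small {\bf AMS MSC 2020:} 60J05; 60E15.}

\section{Introduction}
This note gives a short, self-contained proof of McDiarmid's inequality for
geometrically ergodic Markov chains, with an explicit constant. Given a
measurable space $(\sX,\cX)$ and $c\in\Rbb_+^n$, write $\BD(\sX^n,c)$ for the
class of measurable functions $f:\sX^n\to\Rbb$ such that
\[
|f(y)-f(z)|\leqslant\sum_k c_k\mathbf{1}_{\{y_k\ne z_k\}}\;,
\qquad y,z\in\sX^n\;.
\]
McDiarmid \cite{McD} proved that, for such a function and for independent
variables $X_0,\ldots,X_{n-1}$, the bound
\begin{equation}\label{eq:intro}
\Pbb\big(f(X_0,\ldots,X_{n-1})-\Ebb[f(X_0,\ldots,X_{n-1})]>t\big)
\leqslant\rme^{-\beta t^2/\|c\|^2}
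\end{equation}
holds for all $t>0$ with $\beta=2$, where $\|c\|^2=\sum_kc_k^2$.

For uniformly ergodic Markov chains, Paulin \cite{Pau} obtained
\eqref{eq:intro} with $\beta$ expressed through the mixing time. Under
geometric ergodicity, Adamczak \cite{Ada} studied suprema of empirical
processes and symmetric functions, and Dedecker and Gou\"ezel \cite{DG} treated
all functions with bounded differences by adapting an argument from dynamical
systems \cite{CG}. Havet, Lerasle, Moulines and Vernet \cite{HLMV} removed the
exact coupling used in \cite{DG} and computed $\beta$ in terms of the return
time to a set $\sC$ and the rate of convergence from $\sC$. Two recent
approaches apply in more restricted settings. Finitary codings yield
concentration for geometrically ergodic chains on countable spaces, with
constants that depend on the coding \cite{CGT}. A short operator argument
covers additive functionals under a spectral gap condition \cite{Kac}.

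The proofs in \cite{DG,HLMV} use a martingale indexed by the next visit to
$\sC$ after each time. Its increments are split by means of auxiliary
functions that interpolate between the chain and its stationary version. They
are then bounded in two different ways, one of which involves $\max_kc_k$.
This controls the Laplace transform when all the $c_k$ are small, and a last
step removes the coordinates for which $c_k$ is large.

We keep from \cite{DG} the idea of comparing the chain with its stationary
version upon return to $\sC$, and the use of a weighted Cauchy--Schwarz
inequality in a second order expansion of the exponential. The simplification
comes from replacing $\|c\|^2$ by the smaller quantity
$\sum_kc_k^2(1-\rho^k)$, for a suitable $\rho<1$. When the chain is restarted
at its first return to $\sC$, this quantity drops by a random amount, which is
enough to pay for the excursion whatever the size of the $c_k$. The theorem
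then follows by induction from a single estimate. The family of stopping times,
the interpolating functions, the bound involving $\max_kc_k$ and the separate
treatment of large coefficients are no longer needed. Subtracting a random
quadratic term in the exponent is a familiar device for self-normalized
processes \cite{PKL}; see \cite{Win} for Markov chain inequalities of that type.

Section~\ref{sec:setting} sets out the assumptions and proves the estimate at
the first return time. Section~\ref{sec:main} contains the theorem and its
proof.

\section{Notations and assumptions}\label{sec:setting}
Throughout, $(X_k)_{k\geqslant0}$ is the canonical chain of a Markov kernel $P$
on $(\sX,\cX)$ and $(\cF_k)_{k\geqslant0}$ is its natural filtration. A
subscript in $\Pbb_x$, $\Ebb_x$ or $\Ebb_\pi$ indicates the starting point or
the initial law. We write $y_a^b=(y_a,\ldots,y_b)$ and $a_+=a\vee0$. The total
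variation distance is $\dTV(\xi,\xi')=\sup_{A\in\cX}|\xi(A)-\xi'(A)|$, so that
$|\xi(w)-\xi'(w)|\leqslant2\sup|w|\,\dTV(\xi,\xi')$ for bounded measurable $w$.

We work under the assumptions of \cite{HLMV}.
\begin{itemize}
\item[{\bf H1}] $P$ is an irreducible aperiodic kernel and $\pi$ is its unique
invariant probability.
\item[{\bf H2}] For some non-empty $\sC\in\cX$ and some $u>1$, $M>0$, the
return time $\sigma=\inf\{k\geqslant1:X_k\in\sC\}$ satisfies
$\Ebb_x[u^\sigma]\leqslant M$ for all $x\in\sC$.
\item[{\bf H3}] For some $r\in(0,1)$ and $L\geqslant1$, one has
$\dTV(P^k(x,\cdot),\pi)\leqslant Lr^k$ for all $x\in\sC$ and $k\geqslant0$.
\end{itemize}
From {\bf H1}, only the invariance of $\pi$ will be used. By {\bf H2},
$M\geqslant u>1$, and $\sigma$ is $\Pbb_x$-a.s.\ finite for $x\in\sC$. Recall
that conditional expectations given $\cF_\sigma$ and given $\cF_j$ agree on
the event $\{\sigma=j\}$.

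\begin{lemma}\label{lem:return}
Assume {\bf H1}, {\bf H2}, {\bf H3}. Let $c=(c_1,\ldots,c_m)\in\Rbb_+^m$,
$g\in\BD(\sX^m,c)$ and $x\in\sC$. Then, $\Pbb_x$-a.s.,
\[
\big|\Ebb_x[g(X_1^m)\mid\cF_\sigma]-\Ebb_\pi[g(X_1^m)]\big|
\leqslant2L\sum_{k=1}^mc_k\,r^{(k-\sigma)_+}\;.
\]
\end{lemma}

\begin{remark}
The telescoping sum below comes from the proof of \cite[Lemma~1]{HLMV}, where
it serves to compare two initial laws. Applying it directly under the
conditional expectation handles the coordinates before and after $\sigma$
together.
\end{remark}

\begin{proof}
Let $\Delta_k(y_k^m)=g(x,\ldots,x,y_k^m)-g(x,\ldots,x,y_{k+1}^m)$. Then
$|\Delta_k|\leqslant c_k$ and
$g(X_1^m)=g(x,\ldots,x)+\sum_{k=1}^m\Delta_k(X_k^m)$. It is therefore enough to
check that, on $\{\sigma=j\}$,
\[
\big|\Ebb_x[\Delta_k(X_k^m)\mid\cF_j]-\Ebb_\pi[\Delta_k(X_k^m)]\big|
\leqslant2Lc_k\,r^{(k-j)_+}\;.
\]
If $k\leqslant j$, this holds because $|\Delta_k|\leqslant c_k$ and
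$L\geqslant1$. If $k>j$, put $w(y)=\Ebb_y[\Delta_k(X_0^{m-k})]$. By the Markov
property and the invariance of $\pi$, the left-hand side equals
$|P^{k-j}w(X_j)-\pi(w)|$. Since $|w|\leqslant c_k$ and $X_j\in\sC$, the bound
follows from {\bf H3}.
\end{proof}

\section{Main result}\label{sec:main}
We can now prove the concentration inequality.

\begin{theorem}\label{thm:main}
Assume {\bf H1}, {\bf H2}, {\bf H3}. For every $n\geqslant1$, every non-zero
$c\in\Rbb_+^n$, every $f\in\BD(\sX^n,c)$, every $x\in\sC$ and every $t>0$,
\[
\Pbb_x\big(f(X_0^{n-1})-\Ebb_x[f(X_0^{n-1})]>t\big)
\leqslant\exp\bigg(-\frac{\beta_*t^2}{\|c\|^2}\bigg)\;,
\]
where
\[
\beta_*=\frac{(1-r\vee u^{-1/3})^2}{32ML^2}\;.
\]
In particular, the inequality holds with the constant of
\cite[Theorem~3]{HLMV}, since
\[
\beta=\frac{(1-r\vee u^{-1/4})^2}{16L}\bigg(\frac5{\log u}+4ML\bigg)^{-1}
\leqslant\frac{(1-r\vee u^{-1/4})^2}{64ML^2}\leqslant\frac{\beta_*}2\;.
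\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\rho=r\vee u^{-1/3}\;,\qquad\kappa=\frac{4ML^2}{1-\rho}\;,\qquad
K=\frac{2\kappa}{1-\rho}=\frac1{4\beta_*}\;.
\]
As $X_0$ is deterministic under $\Pbb_x$, we first consider variables
$G=g(X_1^m)$, with $c=(c_1,\ldots,c_m)$, $g$ and $x$ as in
Lemma~\ref{lem:return}. Define
\[
Z=\Ebb_x[G\mid\cF_\sigma]-\Ebb_\pi[G]\;,\qquad
v_j=\sum_{k=1}^mc_k^2\,\rho^{(k-j)_+}\quad(j\geqslant0)\;.
\]
The variables $G$ and $Z$ are bounded. The number $v_j$ is the part of
$\|c\|^2$ that we regard as spent at time $j$. Comparing the sums term by term
gives
\begin{equation}\label{eq:v}
\rho^{-1}v_0\leqslant v_j\leqslant\rho^{-j}v_0\;,\qquad j\geqslant1\;.
\end{equation}
The proof consists of two facts. The first says that the amount spent during
one excursion compensates for the fluctuation of $Z$, and the second is the
induction.

\medskip\noindent
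{\bf Fact 1.} \emph{With the above notations,}
\[
\Ebb_x\big[\rme^{Z-\Ebb_x[Z]-K(v_\sigma-v_0)}\big]\leqslant1\;.
\]
\begin{proof}[Proof of Fact 1]
Let $S=1+(1-\rho)\sigma$, so that
$\sum_{k\geqslant1}\rho^{(k-\sigma)_+}\leqslant S/(1-\rho)$. As
$r\leqslant\rho$, Lemma~\ref{lem:return} and the Cauchy--Schwarz inequality
give
\begin{equation}\label{eq:CS}
Z^2\leqslant\frac{4L^2}{1-\rho}\,v_\sigma S=\frac{\kappa v_\sigma S}{M}\;.
\end{equation}
Since $M\geqslant1$, it follows that
$Z\leqslant\sqrt{\kappa v_\sigma S}\leqslant\kappa v_\sigma+S/4$. Hence
$Y=\min(Z,S/4)$ satisfies $Z-\kappa v_\sigma\leqslant Y\leqslant Z$ and
$Y^2\leqslant Z^2$, and Taylor's formula for $\rme^Y$ yields
\begin{equation}\label{eq:Taylor}
\rme^{Z-\kappa v_\sigma}\leqslant\rme^Y
\leqslant1+Z+\tfrac12Z^2\rme^{S/4}\;.
\end{equation}
Now $S\leqslant\rme^{(1-\rho)\sigma}\leqslant\rho^{-\sigma}$ and
$\rme^{S/4}\leqslant\rme^{1/4}\rho^{-\sigma/4}\leqslant2\rho^{-\sigma}$, while
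$v_\sigma\leqslant\rho^{-\sigma}v_0$ by \eqref{eq:v}. By \eqref{eq:CS}, the
last term in \eqref{eq:Taylor} is thus at most
$\kappa v_0\rho^{-3\sigma}/M\leqslant\kappa v_0u^\sigma/M$. Taking expectations
and using {\bf H2},
\[
\Ebb_x\big[\rme^{Z-\kappa v_\sigma}\big]
\leqslant1+\Ebb_x[Z]+\kappa v_0\leqslant\rme^{\Ebb_x[Z]+\kappa v_0}\;.
\]
Fact 1 follows, because $v_0\leqslant\rho v_\sigma$ by \eqref{eq:v}, and so
$K(v_\sigma-v_0)\geqslant2\kappa v_\sigma\geqslant\kappa(v_\sigma+v_0)$.
\end{proof}

\noindent
{\bf Fact 2.} \emph{For all $m\geqslant0$, $c\in\Rbb_+^m$, $g\in\BD(\sX^m,c)$
and $x\in\sC$,}
\[
\log\Ebb_x\big[\rme^{G-\Ebb_x[G]}\big]
\leqslant K\sum_{k=1}^mc_k^2(1-\rho^k)=K(\|c\|^2-v_0)\;.
\]
\begin{proof}[Proof of Fact 2]
For $m=0$, $G$ is constant and both sides vanish. Let $m\geqslant1$ and suppose
that the claim holds for functions of fewer than $m$ variables. On
$\{\sigma=j\}$ with $1\leqslant j<m$, the chain restarts from $X_j\in\sC$ and,
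for fixed $X_1^j$, the function $g(X_1^j,\cdot)$ belongs to
$\BD(\sX^{m-j},c_{j+1}^m)$. By the Markov property and the induction
hypothesis, on this event,
\[
\log\Ebb_x\big[\rme^{G-\Ebb_x[G\mid\cF_j]}\,\big|\,\cF_j\big]
\leqslant K\sum_{k=j+1}^mc_k^2(1-\rho^{k-j})=K(\|c\|^2-v_j)\;.
\]
This also holds for $j\geqslant m$, both sides being zero. Since
$\Ebb_x[G\mid\cF_\sigma]-\Ebb_x[G]=Z-\Ebb_x[Z]$, conditioning on $\cF_\sigma$
and applying Fact 1 gives
\[
\Ebb_x\big[\rme^{G-\Ebb_x[G]}\big]
\leqslant\Ebb_x\big[\rme^{Z-\Ebb_x[Z]+K(\|c\|^2-v_\sigma)}\big]
\leqslant\rme^{K(\|c\|^2-v_0)}\;.\qedhere
\]
\end{proof}

Finally, let $f$, $c=(c_0,\ldots,c_{n-1})$ and $x$ be as in the theorem. For
$s>0$, apply Fact 2 to $g=sf(x,\cdot)\in\BD(\sX^{n-1},sc_1^{n-1})$. By Markov's
inequality,
\[
\Pbb_x\big(f(X_0^{n-1})-\Ebb_x[f(X_0^{n-1})]>t\big)
\leqslant\rme^{-st+Ks^2\|c\|^2}\;.
\]
For $s=t/(2K\|c\|^2)$, the exponent equals
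$-t^2/(4K\|c\|^2)=-\beta_*t^2/\|c\|^2$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Ada}
R.~Adamczak.
\newblock A tail inequality for suprema of unbounded empirical processes with
applications to Markov chains.
\newblock {\em Electron. J. Probab.}, 13:1000--1034, 2008.

\bibitem{CGT}
J.-R. Chazottes, S.~Gallo, and D.~Y. Takahashi.
\newblock Finitary coding and Gaussian concentration for random fields.
\newblock arXiv:2602.14618, 2026.

\bibitem{CG}
J.-R. Chazottes and S.~Gou\"ezel.
\newblock Optimal concentration inequalities for dynamical systems.
\newblock {\em Comm. Math. Phys.}, 316:843--889, 2012.

\bibitem{DG}
J.~Dedecker and S.~Gou\"ezel.
\newblock Subgaussian concentration inequalities for geometrically ergodic
Markov chains.
\newblock {\em Electron. Commun. Probab.}, 20(64):1--12, 2015.

\bibitem{PKL}
V.~H. de~la Pe\~na, M.~J. Klass, and T.~L. Lai.
\newblock Self-normalized processes: exponential inequalities, moment bounds
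and iterated logarithm laws.
\newblock {\em Ann. Probab.}, 32:1902--1933, 2004.

\bibitem{HLMV}
A.~Havet, M.~Lerasle, E.~Moulines, and E.~Vernet.
\newblock A quantitative McDiarmid's inequality for geometrically ergodic
Markov chains.
\newblock {\em Electron. Commun. Probab.}, 25:1--11, 2020.
\newblock Statement numbers refer to arXiv:1907.02809.

\bibitem{Kac}
O.~Kachaiev.
\newblock A short operator proof of Hoeffding inequalities for Markov chains.
\newblock arXiv:2609.23098, 2026.

\bibitem{McD}
C.~McDiarmid.
\newblock On the method of bounded differences.
\newblock In {\em Surveys in Combinatorics, 1989}, volume 141 of {\em London
Math. Soc. Lecture Note Ser.}, pages 148--188. Cambridge Univ. Press, 1989.

\bibitem{Pau}
D.~Paulin.
\newblock Concentration inequalities for Markov chains by Marton couplings and
spectral methods.
\newblock {\em Electron. J. Probab.}, 20(79):1--32, 2015.

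\bibitem{Win}
O.~Wintenberger.
\newblock Exponential inequalities for unbounded functions of geometrically
ergodic Markov chains. Applications to quantitative error bounds for
regenerative Metropolis algorithms.
\newblock arXiv:1511.01752, 2015.

\end{thebibliography}
\end{document}
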